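# Variance-Stability with Finite Memory in Graphs and Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variance-stability objective bounds the mean payoff of a vector of rewards from below and its long-run variance from above. Brázdil, Forejt, Kučera and Novotný showed that such an objective may require infinite memory. We ask when a deterministic finite-memory strategy is enough. For games, we reduce Hilbert's tenth problem over ℚ to this question. Our instances always have a winning strategy, and the adversary owns a single state with two successors. By the recently announced Diophantine definition of ℤ in ℚ, the question is then undecidable for one fixed game with fixed multi-dimensional rewards. We also show that it is decidable for games with at most two rewards, while three rewards already express the congruent number problem. For graphs it is decidable in every dimension, and the worst-case memory is doubly exponential in the dimension.

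## 1 Introduction

A controller for a reactive system can be modelled as a strategy in a finite game, or in a graph if the environment makes no choices. Its performance is often measured by the mean payoff, which does not say how evenly the rewards arrive. Brázdil, Forejt, Kučera and Novotný [1] therefore proposed *variance-stability objectives*: in each of $k$ dimensions, the mean payoff must be at least $b_i$ and the long-run variance at most $c_i$.

Their definition covers games and every $k$, and their results on it concern graphs with $k=1$. In that case the existence of a winning strategy is in NP. They also give a four-state graph where every winning strategy needs infinite memory, because it must switch between two cycles more and more rarely.

Such a strategy cannot run on a finite device. One would therefore like to extend the algorithm of [1] so that it finds a finite-state controller, or reports that none exists. We call the question of whether a finite-memory strategy achieves a given variance-stability objective the *finite-memory problem*, and we study how far such an extension can go.

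The second moment $y$ and the mean $x$ of a periodic run are constrained by $y\le x^2+c$. We show that rational solutions of inequalities of this one shape can be found effectively. An adversary, however, can alternate between two modes of the system. The variance of one mode is then measured around the mean of the other, which bounds a square from the opposite side. In this way we enforce *equations* $y=x^2$. General strategies correspond to their real solutions, and finite-memory strategies to their rational solutions.

**Our contribution** has four parts.

(A) We reduce Hilbert's tenth problem over ℚ to the finite-memory problem for games (Theorem 9). The adversary has one state with two successors, and the objective is always achievable with unrestricted memory. The same gadget shows that, for unrestricted strategies and unbounded dimension, solving games is ∃ℝ-hard (Corollary 11).

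(B) We combine this reduction with a recent preprint of Bhargava and Burungale [6] (Corollary 10). There is a fixed game with fixed rewards where the finite-memory problem is undecidable and the memory has no computable bound. The input is just two mean-payoff thresholds. In another fixed game, the supremum of the mean payoffs attainable with finite memory, subject to the remaining bounds, is an uncomputable real. Only this part depends on recent preprints.

(C) For games with $k\le2$, the problem is decidable (Theorem 3). For $k=3$, it contains the congruent number problem (Theorem 7). We do not determine the least dimension in which it is undecidable.

(D) For graphs, the problem is decidable for every $k$, and in NP for fixed $k$. Memory doubly exponential in $k$ suffices whenever finite memory does, and is sometimes necessary (Theorems 12 and 14). So the single adversarial choice in (A) is essential for undecidability.

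All results concern deterministic strategies and exact thresholds, as in [1].

**Related work.** The closest result is due to Velner [3]. He proved that finite-memory synthesis for robust mean-payoff objectives, which combine mean payoffs by operations such as min, max and sum, is inter-reducible with Hilbert's tenth problem over ℚ. We take from him the idea of using the rational frequencies of finite-memory strategies as Diophantine unknowns. Variance-stability offers none of these operations, so the arithmetic has to come from the variance itself. For conjunctions of plain mean-payoff bounds, the finite-memory problem is coNP-complete [4]. Long-run variance was studied for Markov decision processes in [2], with randomised strategies.

The undecidability of Hilbert's tenth problem over ℚ was announced in [5], and a Diophantine definition of ℤ in ℚ in [6]. Miltzow and Schmiermann [8] showed that inequalities of both curvatures, together with addition, give ∃ℝ-hardness. Our two-mode gadget follows this pattern. Quadratic systems with only exponentially long rational solutions appear in [10]. For graphs we need such a system with one curvature only. Moving along tangent directions, as in Lemma 13, is a standard device of reverse convex programming [11].

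## 2 Preliminaries

A *game* is a tuple $\mathsf G=(S,(S_\Box,S_\Diamond),E)$, where $S$ is finite and every state has a successor. It is a *graph* if $S_\Diamond=\emptyset$. A strategy of Player $\Box$ *achieves* an objective in $s$ if all runs from $s$ consistent with it satisfy the objective.

A *finite-memory* strategy has a finite set $\mathit{Mem}$, an initial element, an update function $S\times \mathit{Mem}\to \mathit{Mem}$, and a move function $S_\Box\times \mathit{Mem}\to S$. Its outcomes are the projections of the infinite paths from the initial vertex of a *product graph* on $S\times \mathit{Mem}$. We keep only the reachable part of this graph. A *component* is a strongly connected component that contains a cycle.

Let $\varrho=(\varrho_1,\dots,\varrho_k):S\to\mathbb Q^k$. For a run $\lambda=s_0s_1\cdots$ put

$$\mathit{mp}_i(\lambda)=\liminf_{n\to\infty}\frac1n\sum_{j<n}\varrho_i(s_j),\qquad \mathit{va}_i(\lambda)=\limsup_{n\to\infty}\frac1n\sum_{j<n}\bigl(\varrho_i(s_j)-\mathit{mp}_i(\lambda)\bigr)^2 .$$

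The run satisfies the *variance-stability objective* $\Phi=(\varrho,b,c)$, where $b,c\in\mathbb Q^k$, if $\mathit{mp}(\lambda)\ge b$ and $\mathit{va}(\lambda)\le c$. This does not depend on any finite prefix of $\lambda$.

In [1], rewards are non-negative integers. This makes no difference: for $\alpha>0$, replacing $(\varrho_i,b_i,c_i)$ by $(\alpha\varrho_i+\gamma,\ \alpha b_i+\gamma,\ \alpha^2c_i)$ preserves the objective.

For a probability vector $f$ on $S$ and $z\in\mathbb R$, put

$$X_i(f)=\sum_s f(s)\varrho_i(s),\qquad Y_i(f)=\sum_s f(s)\varrho_i(s)^2,\qquad V_i(f,z)=Y_i(f)-2zX_i(f)+z^2 .$$

We say that $f$ *fits* $m\in\mathbb R^k$ if $X_i(f)\ge m_i$ and $V_i(f,m_i)\le c_i$ for all $i$. For fixed $m$, these conditions are linear in $f$. Since $V_i(f,z)=Y_i(f)-X_i(f)^2+(X_i(f)-z)^2$, we have:

$$\text{if } f \text{ fits } m \text{ and } m\le m'\le X(f), \text{ then } f \text{ fits } m'. \tag{1}$$

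A closed walk fits $m$ if its vector of state frequencies does. Let $\mathit{Acc}(\lambda)$ be the set of accumulation points of the frequency vectors of the prefixes of $\lambda$.

**Lemma 1.** *A run $\lambda$ satisfies $\Phi$ iff there is $m\ge b$ such that every $f\in \mathit{Acc}(\lambda)$ fits $m$.*

*Proof.* By compactness, $\mathit{mp}_i(\lambda)=\min X_i(f)$ and $\mathit{va}_i(\lambda)=\max V_i(f,\mathit{mp}_i(\lambda))$, where $f$ ranges over $\mathit{Acc}(\lambda)$. If $\lambda$ satisfies $\Phi$, take $m=\mathit{mp}(\lambda)$. Conversely, if all these $f$ fit $m\ge b$, then $m\le \mathit{mp}(\lambda)\le X(f)$. By (1), they all fit $\mathit{mp}(\lambda)$. ∎

**Lemma 2.** *A finite-memory strategy achieves $\Phi$ iff for every component $C$ of its product graph there is $m\ge b$ such that all closed walks of $C$ fit $m$. In that case, $m$ can be taken to be the coordinatewise minimum of $X$ over the simple cycles of $C$, which is rational.*

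*Proof.* Let $\Delta$ be the convex hull of the frequency vectors of the simple cycles of $C$. Decomposing walks into simple cycles shows that $\Delta$ contains the frequency vector of every closed walk of $C$. It also contains $\mathit{Acc}(\lambda)$ for every outcome $\lambda$ that eventually stays in $C$. Lemma 1 now gives the "if" direction.

Conversely, consider an outcome that enters $C$ and goes through its simple cycles in round-robin order, joined by shortest paths. In its $r$-th phase it repeats the current cycle $r!$ times. The frequency vector of every simple cycle is an accumulation point of this outcome. By Lemma 1, all of them fit one $m\ge b$. By (1), they fit the stated minimum, and so does all of $\Delta$. ∎

In particular, one can decide whether a given finite-memory strategy achieves $\Phi$.

A *support* is a non-empty set $F\subseteq E$ that forms a strongly connected graph. A *flow on $F$* is a vector $\varphi\in\mathbb R^F$ with positive entries, total sum 1, and equal inflow and outflow at every state. The outflows form a probability vector on $S$, so the notation above applies to flows.

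The edge frequencies of a closed walk form a rational flow. Conversely, as in [1], a rational flow with common denominator $D$ comes from a closed walk of length $D$: take an Euler cycle of the multigraph with $D\varphi_e$ copies of each edge $e$.

## 3 The Finite-Memory Problem for Games

Section 3.1 reduces the problem in dimension $k$ to finding rational points in subsets of $\mathbb R^k$, and solves it for $k\le2$. Section 3.2 gives the lower bounds.

### 3.1 Solving Games with at Most Two Rewards

**Theorem 3.** *The finite-memory problem is decidable for games with $k\le2$.*

We use the following result on multi-energy games [4]. For a game with rational weight vectors on its states, and a state $s$, these are equivalent:

1. Player $\Box$ has a finite-memory strategy from $s$ that keeps all partial sums of weights above a fixed vector. Equivalently, all closed walks of its product graph have non-negative weight.
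2. For every memoryless strategy $\pi$ of Player $\Diamond$, the graph $\mathsf G_\pi$ obtained by fixing $\pi$ has a closed walk of non-negative weight reachable from $s$.

For $m\in\mathbb Q^k$, give each state $s$ the $2k$ weights $\varrho_i(s)-m_i$ and $c_i-(\varrho_i(s)-m_i)^2$. A closed walk then has non-negative weight iff it fits $m$. Define

$$M_F=\{m\in\mathbb R^k:\text{some flow on }F\text{ fits }m\},\qquad M(s)=\{m\ge b\}\cap\bigcap_\pi\bigcup_F M_F ,$$

where $\pi$ is memoryless and $F$ ranges over the supports of $\mathsf G_\pi$ reachable from $s$. The set $M(s)$ is semialgebraic, and a description of it is computable.

For rational $m$, the flows that fit $m$ are the solutions of a rational linear system, so if there is one, there is a rational one. Hence a rational $m\ge b$ lies in $M(s)$ iff condition 2 holds.

Call a state *winning* if some finite-memory strategy achieves $\Phi$ in it.

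**Lemma 4.** *If $M(s)$ has a rational point, then $s$ is winning. If no set $M(s)$ has a rational point, then no state is winning.*

*Proof.* The first claim follows from condition 1 and Lemma 2. For the second, suppose that a finite-memory strategy achieves $\Phi$ somewhere. Take a bottom component of its product graph, and the rational $m$ given by Lemma 2. Started in a vertex of this component lying over a state $s$, the strategy satisfies condition 1. Thus $m\in M(s)$. ∎

In the plane, the natural description of $M(s)$ involves cubic curves. The next lemma, proved in Appendix A, shows that we never have to search a cubic for rational points.

**Lemma 5.** *Let $k=2$, and suppose that $M(s)$ has empty interior. Then $M(s)$ is contained in a finite union of points, horizontal and vertical lines at algebraic positions, and curves of degree at most two defined over ℚ.*

*Proof of Theorem 3.* Adding a zero reward with zero bounds if necessary, assume $k=2$.

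We first decide whether $M(s)$ has a rational point. A cylindrical algebraic decomposition [12] splits $M(s)$ into points, arcs and open cells. An open cell contains a rational point. The points are algebraic and can be tested for rationality.

Suppose that there is no open cell. For each arc, the decomposition provides a polynomial $q$, irreducible over ℚ, that vanishes on it. By Lemma 5 and Bézout's theorem, $q$ is univariate or has degree at most two. There are four cases.

- If $q$ has degree one, rational points are dense on the arc.
- If $q$ is univariate of higher degree, the arc has no rational point.
- If $q$ defines a non-degenerate conic, Legendre's theorem decides whether the conic has a rational point. If it does, rational points are dense in its real locus, and hence on the arc.
- Otherwise $q$ defines two conjugate lines. The only candidate is their intersection, which we test.

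Now we compute the winning states. If no $M(s)$ has a rational point, there are none by Lemma 4. Otherwise we obtain a winning state $s$. Let $U$ be the set of states from which Player $\Box$ can force a visit to $s$. All of them are winning, since $\Phi$ ignores prefixes.

The states outside $U$ form a subgame that only Player $\Diamond$ can leave. Such a state is winning in $\mathsf G$ iff it is winning in the subgame. Indeed, a strategy for $\mathsf G$ restricts to the subgame, and a strategy for the subgame extends by switching to a winning strategy upon entering $U$. We recurse on the subgame. ∎

### 3.2 Lower Bounds for the Finite-Memory Problem

All our reductions produce *star games*. The initial state $h$ is the only state of Player $\Diamond$, and its successors are called *menus*. In each menu, Player $\Box$ picks one of finitely many internally disjoint paths back to $h$. A *round* is a trip from $h$ to $h$, and all rounds have the same length.

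Let $\Delta_j$ be the convex hull of the frequency vectors of the rounds through menu $j$. A *solution* is a tuple of vectors $f_j\in\Delta_j$, one per menu, that all fit a common $m\ge b$. By (1), we may always take $m=\min_jX(f_j)$, coordinatewise. This $m$ is rational if the $f_j$ are.

**Lemma 6.** *In a star game, $\Phi$ is achievable iff there is a solution. It is achievable with finite memory iff there is a rational solution.*

*Proof.* Given a solution, fix for each menu $j$ a sequence of rounds whose average frequency vector converges to $f_j$. On her $r$-th visit to $j$, Player $\Box$ plays the $r$-th round of this sequence. The frequency vector of a long prefix is then within $o(1)$ of a convex combination of the $f_j$, so she wins by Lemma 1. If the solution is rational, the sequences can be periodic, and one cyclic counter per menu suffices.

Conversely, fix a winning strategy. Let Player $\Diamond$ use the menus in round-robin order, keeping the same menu for $r!$ rounds in phase $r$. The outcome has an accumulation point in every $\Delta_j$, and Lemma 1 yields a solution.

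If the strategy has finite memory, take a bottom component $C$ of its product graph. Choosing menu $j$ forever inside $C$ leads to a closed walk of $C$ whose frequency vector is a rational point of $\Delta_j$. By Lemma 2, these points form a solution. ∎

We begin with an example in dimension three. A positive integer $N$ is *congruent* if it is the area of a right triangle with rational sides. Equivalently, there is $z$ such that $z-N$, $z$ and $z+N$ are all squares of rationals [13].

**Theorem 7.** *For every positive integer $N$ one can construct a game with 149 states and a three-dimensional objective that is achievable, and is achievable with finite memory iff $N$ is congruent.*

*Proof.* Put $\delta=1/(4N)$, $b=(-1,-1,-1)$ and $c=(12,12,12)$. There are four menus, indexed by

$$(i,j,a)\in\{(1,2,\delta),\ (2,1,-\delta),\ (2,3,\delta),\ (3,2,-\delta)\}.$$

Menu $(i,j,a)$ has a round for each $(\xi,\eta)\in\{-1,0\}\times\{0,1\}$, with moments

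$$(X_i,Y_i)=(\xi,\ 12+\eta+a),\qquad (X_j,Y_j)=(0,\ 12-\eta),$$

and moments $(0,0)$ in the remaining dimension.

Each round has 11 states. To realise moments $(X,Y)$ in one dimension, give reward 0 to $h$ and the menu, reward $11X$ to one state, and rewards $\pm\alpha_1,\dots,\pm\alpha_4$ to the other eight. We need $2\sum\alpha_l^2=11Y-121X^2$. The right side is non-negative, so Lagrange's four-square theorem provides rational $\alpha_l$.

Convex combinations of the four rounds give exactly the moments above with $(\xi,\eta)\in[-1,0]\times[0,1]$. Rational pairs come from rational combinations. Each dimension has mean 0 in some menu, so every solution has $m\in[-1,0]^3$. For such $m$, the pair $(\xi,\eta)$ fits $m$ iff

$$\xi\ge m_i,\qquad \eta+a\le 2m_i\xi-m_i^2,\qquad m_j^2\le\eta .$$

Since $m_i\le0$, these inequalities imply $m_j^2+a\le m_i^2$. Conversely, if $m_j^2+a\le m_i^2$, they hold for $\xi=m_i$ and $\eta=m_j^2$. By Lemma 6, it remains to examine the real and rational solutions of

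$$m_1^2-m_2^2=m_2^2-m_3^2=\delta,\qquad m\in[-1,0]^3 .$$

One real solution is $(-\sqrt{2\delta},-\sqrt\delta,0)$. A rational solution gives three squares $(2Nm_i)^2$ with common difference $N$, so $N$ is congruent.

Suppose that $N$ is congruent. Then the elliptic curve $w^2=z^3-N^2z$ has a rational point of infinite order, and $z-N$, $z$, $z+N$ are rational squares at all its non-zero even multiples [13, Chapter I]. The even multiples form an infinite subgroup of the real identity component. That component is a circle whose finite points are those with $z\ge N$, so the subgroup is dense in it, and we can choose $N<z<2N$. Then

$$m=-\tfrac1{2N}\bigl(\sqrt{z+N},\sqrt z,\sqrt{z-N}\bigr)$$

is a rational solution. ∎

With more rewards, two menus can enforce arbitrary quadratic equations. For a polytope $P\subseteq[0,1]^n\times[0,1]^n$, given by rational linear inequalities, put

$$Z_=(P)=\{(x,y)\in P: y_i=x_i^2\text{ for all }i\},\qquad Z_\le(P)=\{(x,y)\in P: y_i\le x_i^2\text{ for all }i\}.$$

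**Lemma 8.** *From $P$ one can construct in polynomial time:*

*(a) a star game with two menus and an objective whose solutions are mapped onto $Z_=(P)$ by an affine map with integer coefficients;*

*(b) a star game with one menu and $2n+3$ states, and an objective, with the same property for $Z_\le(P)$.*

*In both cases the rewards are integers, and every rational point of the image comes from a rational solution.*

*Proof.* (a) Menu $L$ has successors $\ell_0$ and $\ell_i^+,\ell_i^-$ for $1\le i\le n$. Menu $R$ has successors $r_0$ and $r_i^+,r_i^-$. All these states lead to $h$, so rounds have length three. A point $f\in\Delta_L$ is given by non-negative values on the $\ell$-states with sum $1/3$. A point $g\in\Delta_R$ is given in the same way on the $r$-states.

Put $\theta=1/(24n)$. We use three kinds of rewards, and all unspecified values are 0.

*Squares.* For $1\le i\le n$, the reward $\varrho_i$ is $+1$ on $\ell_i^+,r_i^+$ and $-1$ on $\ell_i^-,r_i^-$. Its bounds are $b_i=-1$ and $c_i=\theta$. The affine map to $(x,y)$ is defined by

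$$X_i(f)=-\theta x_i,\qquad Y_i(f)=\theta+\theta^2y_i . \tag{2}$$

Its coefficients are integers because $1/\theta$ is an integer.

*Linear conditions.* The values of $f$ on the $\ell$-states have sum $1/3$. So any rational affine inequality in them can be written as $\sum_\ell\alpha_\ell f(\ell)\ge0$ with integers $\alpha_\ell$. We enforce it by a reward equal to $\alpha_\ell$ on each $\ell$-state, with mean-payoff bound 0 and the vacuous variance bound $4\max\alpha_\ell^2$. This puts no restriction on $g$. The same works with the menus exchanged. In this way we require

$$(x,y)\in P,\qquad X_i(g)=0\quad(1\le i\le n). \tag{3}$$

*The link.* One further reward $\varrho_0$ is 2 on all $\ell_i^\pm$ and 1 on $r_0$. Its bounds are $b_0=0$ and $c_0=1/4$. Write $T=\sum_{i=1}^nY_i(f)$ and $T'=\sum_{i=1}^nY_i(g)$. Then

$$X_0(f)=2T,\qquad Y_0(f)=4T,\qquad X_0(g)=Y_0(g)=\tfrac13-T'.$$

Because the two moments of $g$ agree, its variance condition factors:

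$$V_0(g,m_0)-\tfrac14=\bigl(\tfrac12-m_0\bigr)\bigl(\tfrac16-2T'-m_0\bigr). \tag{4}$$

Now let $(f,g)$ be a solution, with $m=\min(X(f),X(g))$. By (2) and (3), $m_i=-\theta x_i$ for $1\le i\le n$. The variance conditions for $\varrho_i$ read

$$Y_i(f)\le\theta+\theta^2x_i^2,\qquad Y_i(g)\le\theta-\theta^2x_i^2 . \tag{5}$$

Summing all of them gives $T+T'\le2n\theta=1/12$.

On the other hand, $m_0\le X_0(g)\le1/3$, so the first factor in (4) is positive. Hence

$$\tfrac16-2T'\le m_0\le X_0(f)=2T,$$

that is, $T+T'\ge1/12$. So every inequality in (5) is an equality. In particular $y_i=x_i^2$, and $(x,y)\in Z_=(P)$.

Conversely, let $(x,y)\in Z_=(P)$, and put

$$f(\ell_i^\pm)=\tfrac12(\theta+\theta^2y_i\mp\theta x_i),\qquad g(r_i^\pm)=\tfrac12(\theta-\theta^2y_i).$$

These values are non-negative, and rational if $(x,y)$ is. We have $T\le n\theta(1+\theta)<1/16$ and $T+T'=1/12$. So the remaining mass can be put on $\ell_0$ and $r_0$. Conditions (2), (3) and (5) hold, which settles all rewards except $\varrho_0$.

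For $\varrho_0$, take $m_0=2T=X_0(f)$. Then $X_0(g)=1/4+T\ge m_0\ge0$. Moreover $V_0(f,m_0)=4T-4T^2<1/4$, and $V_0(g,m_0)=1/4$ by (4). Thus $(f,g)$ is a solution.

(b) Delete menu $R$, the conditions on $g$, and the link. What remains is $(x,y)\in P$ and the first inequality of (5), which says $y_i\le x_i^2$. For the converse, use the same formula for $f$. ∎

Consider a system of rational equations of degree at most two, whose unknowns range over bounded closed intervals with rational endpoints. It can be put in the form $Z_=(P)$ in polynomial time. First rescale the unknowns to $[0,1]$. Then add an unknown $x_{ij}=(x_i+x_j)/2$ for each pair $i<j$, and use

$$x_ix_j=2x_{ij}^2-\tfrac12(x_i^2+x_j^2). \tag{6}$$

Every equation becomes linear in the unknowns and their squares. Real and rational solutions are both preserved.

We can now prove the main result.

**Theorem 9.** *Let $p\in\mathbb Z[v_1,\dots,v_r]$ and $A=\{v_1: v\in\mathbb Q^r,\ p(v)=0\}$. From $p$ one can compute a game in which Player $\Diamond$ has one state with two successors, integer rewards $\varrho$, and vectors $b',c$ with the following property. For all rationals $0\le t\le u\le1$, the objective*

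$$\Phi_{t,u}=\bigl(\varrho,\ (t,\,1-u,\,b'),\ c\bigr)$$

*is achievable, and it is achievable with finite memory iff $A\cap[t,u]\neq\emptyset$.*

*Proof.* By adding unknowns for intermediate results, replace $p=0$ with equations $p_j(v_1,\dots,v_d)=0$ of degree at most two. Let

$$\hat p_j(z_0,\dots,z_d)=z_0^2\,p_j(z_1/z_0,\dots,z_d/z_0),$$

which is a quadratic form. Consider the following system in $x_1\in[0,1]$ and $z_0,\dots,z_d,w\in[-1,1]$:

$$\hat p_j(z)=0\ \text{ for all }j,\qquad z_1=x_1z_0,\qquad z_0^2+2w^2=1. \tag{7}$$

The last equation adapts the classical use of a Pell equation to exclude $z_0=0$ after homogenisation (see [7]).

Every $x_1\in[0,1]$ extends to a real solution of (7): take $z=0$ and $w=1/\sqrt2$.

In a rational solution $z_0\neq0$, because $1/2$ is not a rational square. Then $v_i=z_i/z_0$ solves the original equations, so $x_1=v_1\in A$.

Conversely, let $x_1\in A\cap[0,1]$, with a rational witness $v$. The ellipse $z_0^2+2w^2=1$ has the rational point $(1,0)$, so its rational points are dense. Choose one with $z_0\ne0$ so small that $|z_0v_i|\le1$ for all $i$, and put $z_i=z_0v_i$. This is a rational solution of (7).

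Apply (6) and Lemma 8(a) to this system, and place two more rewards in front of the others. Both are 3 on all $r$-states, so both have mean 1 on $\Delta_R$. On the $\ell$-states, we choose them to have means $x_1$ and $1-x_1$. Integer rewards suffice, since

$$x_1=24n\bigl(f(\ell_1^-)-f(\ell_1^+)\bigr),\qquad 1=3\sum_\ell f(\ell).$$

Give these rewards vacuous variance bounds. The mean-payoff bounds $t$ and $1-u$ then add exactly the condition $t\le x_1\le u$. Lemma 6 completes the proof. ∎

We combine Theorem 9 with two results from recent preprints.

- **(H1)** No algorithm decides whether an integer polynomial has a rational zero [5].
- **(H2)** ℤ is Diophantine over ℚ [6].

By the Davis–Putnam–Robinson–Matiyasevich theorem [7], (H2) implies that every recursively enumerable subset of ℚ is a set $A$ as in Theorem 9.

**Corollary 10.** *The following hold for games in which Player $\Diamond$ has one state with two successors, and for objectives that are achievable with unrestricted memory.*

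1. *By (H1), the finite-memory problem is undecidable when the dimension is part of the input.*
2. *By (H2), there are a fixed game and fixed $\varrho,b',c$ for which the finite-memory problem for $\Phi_{t,u}$, with input $(t,u)$, is $\Sigma^0_1$-complete. No computable function of $(t,u)$ bounds the memory needed in the positive instances.*
3. *By (H2), there are a fixed game and fixed $\varrho,b',c$ for which the supremum of all $t$ such that $\Phi_{t,1}$ is achievable with finite memory is an uncomputable real.*

*Proof.* For item 1, add a dummy first variable to the given polynomial, and take $t=0$ and $u=1$.

For item 2, let $K\subseteq\{1,2,\dots\}$ be the halting set, and let $A=\{1/j:j\in K\}$. Finite memory suffices for $\Phi_{1/j,1/j}$ iff $j\in K$. The problem is in $\Sigma^0_1$, because finite-memory strategies can be enumerated and checked by Lemma 2. A computable memory bound would turn this search into a decision procedure.

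For item 3, let $\alpha=\sum_{j\in K}4^{-j}$, which is uncomputable. The set $A=\{q\in\mathbb Q:q<\alpha\}$ is recursively enumerable, and it meets $[t,1]$ iff $t<\alpha$. ∎

Lemma 8 also limits extensions of the NP bound of [1].

**Corollary 11.** *When the dimension is part of the input, it is ∃ℝ-hard to decide whether some strategy achieves a variance-stability objective in a game. This holds even if Player $\Diamond$ has one state with two successors.*

*Proof.* Solvability of equations $x=1$, $x+y=z$ and $xy=1$ over $[1/2,2]$ is ∃ℝ-complete [9]. Apply (6), Lemma 8(a) and Lemma 6. ∎

## 4 The Finite-Memory Problem for Graphs

Without the adversary, the problem is decidable in every dimension.

**Theorem 12.** *Consider a graph and an objective of dimension $k$, of total bit size $\beta$. If finite memory suffices, then there is a winning strategy with*

$$\log|\mathit{Mem}|\le 2^{O(k)}\beta^{O(1)}.$$

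*The finite-memory problem for graphs is in NEXPTIME, and in NP for every fixed $k$.*

The proof rests on the following lemma, which is proved in Appendix B. The sets it describes need not be convex.

**Lemma 13.** *Let $Z\subseteq\mathbb R^d$ be defined by finitely many inequalities $q\ge0$ or $q>0$. Suppose that each $q$ is a convex polynomial of degree at most two, with integer coefficients of bit size at most $\tau$. If $Z$ has a rational point, then it has one of bit size $\tau2^{O(d)}$.*

*Proof of Theorem 12.* In a graph, the outcomes of finite-memory strategies are exactly the ultimately periodic runs. So finite memory suffices iff some reachable support $F$ carries a rational flow $\varphi$ with

$$X_i(\varphi)\ge b_i,\qquad c_i+X_i(\varphi)^2-Y_i(\varphi)\ge0\qquad(1\le i\le k). \tag{8}$$

Fix such an $F$. Consider the polytope of pairs $(\varphi,\varepsilon)$, where $\varphi\in\mathbb R^F$ has sum 1, has equal inflow and outflow at every state, and satisfies $\varphi_e\ge\varepsilon\ge0$ for all $e$. Let $P_F\subseteq\mathbb R^{2k+1}$ be its image under

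$$(\varphi,\varepsilon)\mapsto(X(\varphi),Y(\varphi),\varepsilon).$$

The vertices of $P_F$ have bit size $\beta^{O(1)}$. Hence $P_F$ is defined by linear inequalities, each of bit size $\beta^{O(1)}$ [14, Theorem 10.2].

Add the conditions $\varepsilon>0$ and (8), written in the coordinates of $P_F$. All polynomials involved are convex. By Lemma 13, there is a rational solution of bit size $2^{O(k)}\beta^{O(1)}$. Linear programming lifts it to a flow $\varphi$ with a bound of the same form on its bit size.

Guessing $F$ and $\varphi$ and checking (8) gives the complexity bounds. If $D$ is the common denominator of $\varphi$, a strategy can reach the corresponding closed walk and repeat it using $|S|+D$ memory elements. ∎

The doubly exponential dependence on $k$ is unavoidable.

**Theorem 14.** *For every $n\ge1$ there are a graph with $6n+9$ states and an objective of dimension $O(n)$, of total size polynomial in $n$, such that finite memory suffices but every winning strategy needs at least $7^{2^n}/(6n+9)$ memory elements.*

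*Proof.* Consider unknowns $z_{j,l}\in[-2,2]$ for $0\le j\le n$ and $l\in\{1,2,3\}$. Require

$$(z_{0,1},z_{0,2},z_{0,3})=\tfrac17(13,-11,-2),$$

and, for $0\le j<n$,

$$z_{j+1,l}\le z_{j,l}^2-2\quad(l=1,2,3),\qquad \sum_l z_{j+1,l}=0. \tag{9}$$

We show by induction that $\sum_lz_{j,l}=0$ and $\sum_lz_{j,l}^2=6$, and that all inequalities in (9) are tight. The two identities hold for $j=0$. If they hold for $j$, the right sides of the three inequalities have sum 0. So do the left sides, and the inequalities are tight. Three numbers with sum 0 satisfy $\sum z^4=\frac12(\sum z^2)^2$. Therefore

$$\sum_l z_{j+1,l}^2=\sum_l(z_{j,l}^2-2)^2=18-24+12=6 .$$

The map $z\mapsto z^2-2$ preserves $[-2,2]$. So the system has exactly one solution, and it is rational. The reduced denominator of $z_{n,1}$ is $7^{2^n}$.

Substitute $z_{j,l}=4x_{j,l}-2$. Replace each inequality in (9) by

$$z_{j+1,l}=16y_{j,l}-16x_{j,l}+2,\qquad y_{j,l}\le x_{j,l}^2,$$

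with $y_{j,l}\in[0,1]$, and put $y_{n,l}=0$. These conditions imply (9), and the solution above satisfies them with $y_{j,l}=x_{j,l}^2$ for $j<n$. They define a set $Z_\le(P)$ with $3(n+1)$ pairs of coordinates and $O(n)$ linear conditions.

Lemma 8(b) gives a star game with $6n+9$ states and $O(n)$ rewards. Its state $h$ has one successor, so we may regard the game as a graph. By Lemma 6, finite memory suffices.

The outcome of any winning finite-memory strategy is ultimately periodic, with a period $D\le(6n+9)|\mathit{Mem}|$. By Lemma 1, the frequency vector of the period is a solution. Its entries are multiples of $1/D$. The map in Lemma 8 has integer coefficients, so $z_{n,1}$ is a multiple of $1/D$ as well. Hence $D\ge7^{2^n}$. ∎

# Technical Appendix

## A Proofs for Section 3.1

We use a standard fact. For a system of linear equations and strict or non-strict inequalities of fixed shape, solvability depends only on the signs of the minors of the augmented matrix. Indeed, these signs determine the oriented matroid of the homogenised system [15].

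*Proof of Lemma 5.* Write $M=M(s)$, and let $e_1,e_2$ be the unit vectors. Call $m\in M$ *$i$-blocked* if $m+\varepsilon e_i\notin M$ for arbitrarily small $\varepsilon>0$.

A point that is not $i$-blocked lies on a segment in $M$ parallel to $e_i$. The set $M$ is semialgebraic, defined over ℚ, and of dimension at most one. So these segments lie on finitely many lines, at algebraic positions. It remains to cover the points that are both 1-blocked and 2-blocked.

Let $m$ be 2-blocked. The set $M$ is built from $\{m\ge b\}$ and finitely many sets $M_F$ by unions and intersections. Hence there is $F$ such that $m\in M_F$, but $m+\varepsilon e_2\notin M_F$ for arbitrarily small $\varepsilon>0$. By (1), a flow on $F$ that fits $m$ must have $X_2(\varphi)=m_2$. Thus the following linear system in $\varphi$ is solvable:

$$\begin{gathered}\varphi\text{ is a flow on }F,\qquad X_1(\varphi)\ge m_1,\qquad Y_1(\varphi)-2m_1X_1(\varphi)\le c_1-m_1^2,\\ X_2(\varphi)=m_2,\qquad Y_2(\varphi)\le c_2+m_2^2 .\end{gathered}$$

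Every parameter value for which this system is solvable lies in $M_F$. So the system is unsolvable at points arbitrarily close to $m$. It follows that some minor of its augmented matrix, viewed as a polynomial in $\mathbb Q[m_1,m_2]$, is non-zero and vanishes at $m$.

Only one row of the coefficient matrix depends on the parameters, and it is affine in $m_1$. A minor that avoids the column of right-hand sides is therefore affine in $m_1$. Expand any other minor along that column. The entry $c_1-m_1^2$ has a constant cofactor. Every other entry is a constant, $m_1$, $m_2$ or $c_2+m_2^2$, and has a cofactor that is affine in $m_1$. So each minor has degree at most three, and its only possible cubic monomial is $m_1m_2^2$.

Symmetrically, every 1-blocked point is a zero of one of finitely many non-zero rational polynomials of degree at most three, whose only possible cubic monomial is $m_1^2m_2$.

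Take one polynomial of each kind. If both are cubic, they are not proportional. So in every case their greatest common divisor has degree at most two. Their common zeros are the zeros of this divisor together with finitely many further points. There are finitely many such pairs, and the lemma follows. ∎

## B Proofs for Section 4

We use two bounds from [12, Chapter 13] and [16]. Consider finitely many polynomials of degree at most two in $d$ variables, with integer coefficients of bit size at most $\tau$.

- **(B1)** Each coordinate of an isolated common real zero is a root of a non-zero integer polynomial with coefficients of bit size $\tau2^{O(d)}$.
- **(B2)** If the polynomials are all positive at some point, then they are all positive at a rational point of bit size $\tau2^{O(d)}$.

*Proof of Lemma 13.* Write each defining polynomial as

$$q(z)=z^{\mathsf T}Q_qz+a_q^{\mathsf T}z+\kappa_q,$$

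where $Q_q$ is positive semidefinite. Choose a rational $z\in Z$ at which as few of these polynomials as possible vanish. Let $I$ be the set of those that do. They occur only in non-strict inequalities. Put

$$W=\{v\in\mathbb R^d:\nabla q(z)^{\mathsf T}v=0\text{ for all }q\in I\}.$$

Since $z$ is rational, $W$ is spanned by rational vectors.

Let $v\in W$ be rational, and let $\varepsilon>0$ be a small rational. For $q\in I$ we have

$$q(z+\varepsilon v)=\varepsilon^2v^{\mathsf T}Q_qv\ge0,$$

and the other polynomials stay positive. So $z+\varepsilon v$ is a rational point of $Z$. By the choice of $z$, we get $v^{\mathsf T}Q_qv=0$ for all $q\in I$. Semidefiniteness gives $Q_qv=0$, and then $a_q^{\mathsf T}v=0$. Conversely, these two conditions imply $\nabla q(z)^{\mathsf T}v=0$. Hence

$$W=\{v: Q_qv=0\text{ and }a_q^{\mathsf T}v=0\text{ for all }q\in I\}.$$

This description does not involve the coordinates of $z$. By Cramer's rule, $W$ has an integer basis of bit size $\tau d^{O(1)}$, which we take as the columns of a matrix $B$. The description also shows that every $q\in I$ is invariant under translation by $W$.

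Let $z^*$ be the orthogonal projection of $z$ onto $W^\perp$. It is a rational solution of

$$q(z^*)=0\quad(q\in I),\qquad B^{\mathsf T}z^*=0 .$$

Since $\nabla q(z^*)=\nabla q(z)$ for $q\in I$, the Jacobian of this system at $z^*$ has kernel $W\cap W^\perp=\{0\}$. So $z^*$ is an isolated real solution. By (B1) and the rational root theorem, it has bit size $\tau2^{O(d)}$. If $W=\{0\}$, then $z=z^*$ and we are done.

Otherwise, consider the strict inequalities $q(z^*+Bu)>0$, for $q\notin I$, in the unknown vector $u$. They have a solution because $z\in z^*+W$. After clearing denominators, their coefficients have bit size $\tau2^{O(d)}$. By (B2), they have a rational solution $u$ of bit size $\tau2^{O(d)}$. Every $q\in I$ vanishes at $z^*+Bu$, so this is the required rational point of $Z$. ∎
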